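\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\CAP}{\operatorname{Cap}}
\newcommand{\SEC}{\operatorname{Sec}}
\newcommand{\SH}{\operatorname{Sh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The shape of a convex robot and the cost of online motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex robot translates among arbitrary unknown obstacles in $\R^n$, $n\geq3$, which it detects by touch. It must reach a target that is accessible by a path of length $l$ and clearance $\eps$. We determine how the worst-case cost depends on the robot's shape, for large $l$ and up to factors depending only on the dimension and the robot's aspect ratio. For every convex body in $\R^3$, the optimal path length is $l^3/w(\eps)$, where $w$ is the inverse of the body's modulus of smoothness. For every convex body in $\R^n$ that can sense where it is touched, the optimal number of collisions is $l^n\eps/v(\eps)$, where $v(\eps)$ is the least volume of a cap of relative depth $\eps$. In both measures and in all these dimensions, balls are among the best convex shapes and polytopes are among the worst.
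\end{abstract}

\maketitle

\section{Introduction}

This paper asks how the shape of a robot affects the difficulty of moving through an unknown environment. Following Brown Kramer and Sabalka \cite{BKS}, we call the robot Bob. Their Bob is a ball. Ours is an arbitrary convex body $K\subset\R^n$, which translates without rotating. He starts at a point $S$ of a bounded space whose obstacles are unknown and unrestricted, and he carries:
\begin{itemize}
\item a position sensor, which gives his exact coordinates, and
\item a tactile sensor, which responds when he touches an obstacle.
\end{itemize}
We consider two tasks:
\begin{itemize}
\item \emph{Navigate} ($NAV_n$): reach a target $T$ whose coordinates are given.
\item \emph{Search} ($SEARCH_n$): reach a target $T$ whose coordinates are revealed only when Bob's body contains it.
\end{itemize}

Tactile navigation goes back to the planar BUG algorithms of Lumelsky and Stepanov \cite{LS}. Papadimitriou and Yannakakis \cite{PY} and Blum, Raghavan and Schieber \cite{BRS} compared online paths with the shortest path, for special classes of obstacles. Gabriely and Rimon \cite{GR} gave a quadratically competitive algorithm for a disc among general planar obstacles, and Cox and Yap \cite{CY} treated a planar rod.

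Brown Kramer and Sabalka found that higher dimensions behave differently. For $n\geq3$, the distance travelled by a ball cannot be bounded by any function of the optimal length. They therefore compare Bob with the shortest path of \emph{clearance} $\eps$. If that path has length $l$ and Bob has radius $1$, they prove a lower bound of order $l^n\eps^{-(n-2)/2}$ and an upper bound of order $l^n\eps^{-(n-1)}$ \cite[Theorems 5.4 and 8.2]{BKS}. The upper bound comes from a grid of mesh about $\eps$, and makes no real use of Bob's shape. The lower bound depends on his curvature. This leaves open what clearance really costs, and whether a better shape could reduce the cost or remove it.

We answer in terms of two classical invariants. Let $B$ be the Euclidean unit ball, and assume throughout that
\[
n\geq3,\qquad B\subseteq K\subseteq RB,\qquad 0<\eps\leq\frac1{3R}.
\]
Unless we say otherwise, constants depend only on $n$ and $R$. Write $|x|$ for Euclidean length and $\|x\|=\min\{t\geq0:x\in tK\}$ for the gauge of $K$. We do not assume that $K$ is symmetric. The \emph{modulus of smoothness} of $K$ (compare \cite{Lind}) and its inverse are
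\begin{align*}
\rho(t)&=\max\Big\{\tfrac12\big(\|k+x\|+\|k-x\|\big)-1:\ \|k\|=1,\ |x|\leq t\Big\},\\
w&=w_K(\eps)=\max\{t\leq1:\rho(t)\leq\eps\}.
\end{align*}
For a unit vector $u$, let $h(u)=\max_{k\in K}\ip ku$. The \emph{cap} in direction $u$ and the normalized volume of the smallest cap are
\[
\CAP_u=\{k\in K:\ip ku\geq(1-\eps)h(u)\},\qquad
\sigma=\sigma_K(\eps)=\frac1\eps\min_u\vol(\CAP_u).
\]

In the following statements $l$ is at least a constant. The upper bounds are deterministic, and the lower bounds allow randomization. Section \ref{sec:model} gives the exact conventions.

\begin{theorem}[cf. Corollary \ref{cor:lower} and Theorem \ref{thm:bump}]\label{thm:A}
For every convex body $K\subset\R^3$, the optimal length for $NAV_3$ and $SEARCH_3$ has order
\[
\frac{l^3}{w_K(\eps)}.
\]
For every $n\geq3$, it lies between constant multiples of $l^n\sigma^{-(n-2)/(n-1)}$ and $l^nw^{-(n-2)}$. The upper bounds need only a sensor that reports whether there is contact.
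\end{theorem}

\begin{theorem}[cf. Corollary \ref{cor:lower} and Theorem \ref{thm:upper}]\label{thm:B}
Suppose that Bob stops at each contact, and that his sensor reports a touched point. For every $n\geq3$ and every convex body $K\subset\R^n$, the optimal number of collisions for $NAV_n$ and $SEARCH_n$ has order
\[
\frac{l^n}{\sigma_K(\eps)}.
\]
\end{theorem}

For $n\geq4$ we do not determine the optimal length for every body. We do determine it for the following families, which include the extremal ones.

\begin{theorem}[cf. Section \ref{sec:examples}]\label{thm:C}
With the sensors of Theorems \ref{thm:A} and \ref{thm:B}, the optimal costs have order $l^n$ times the entries below. Constants here may depend on the body, but not on $s$.
\[
\begin{array}{l|c|c}
\text{shape}&\text{length}&\text{collisions}\\ \hline
\text{ball, or any body with $C^{1,1}$ boundary}&\eps^{-(n-2)/2}&\eps^{-(n-1)/2}\\
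\ell_p\text{ ball},\ 1\leq p\leq2&\eps^{-(n-2)/p}&\eps^{-(n-1)/p}\\
\text{polytope}&\eps^{-(n-2)}&\eps^{-(n-1)}\\
\text{polytope}+sB,\ \eps\leq s\leq1&(s\eps)^{-(n-2)/2}&(s\eps)^{-(n-1)/2}\\
\text{circular cylinder in }\R^3&\eps^{-1}&\eps^{-3/2}
\end{array}
\]
In either column, no convex body has smaller order than the ball or larger order than a polytope.
\end{theorem}

So no convex shape removes the need for clearance. In $\R^3$, a single sharp edge makes a robot travel as far as a cube does, up to a constant factor (Corollary \ref{cor:3d}).

Section \ref{sec:model} fixes the model, and Section \ref{sec:caps} contains the convex geometry. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:alg} describes our algorithm, Section \ref{sec:analysis} analyzes it, and Section \ref{sec:bump} adapts it to the weakest sensor. Section \ref{sec:examples} treats particular shapes, and Section \ref{sec:obs} closes with some observations.

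\section{Competitiveness}\label{sec:model}

An instance consists of points $S,T$ and a closed obstacle set $O\subset\R^n$ with bounded complement. When Bob is \emph{at} $x$, his body is $x+K$. The \emph{clearance} of $x$ is
\[
\cl(x)=\min_{p\in O}\|p-x\|-1.
\]
The gauge is subadditive and satisfies $|x|/R\leq\|x\|\leq|x|$, so $\cl$ is $1$-Lipschitz. Bob may be at $x$ only if $\cl(x)\geq0$, and he \emph{touches} $p\in O$ if $\|p-x\|=1$. We assume $\cl(S)>0$.

An \emph{$\eps$-path} is a rectifiable path on which $\cl\geq\eps$, that is, a path which the body $(1+\eps)K$ can follow. Let $l_{opt}$ be the length of a shortest $\eps$-path from $S$ to $T$. As in \cite{BKS}, an algorithm \emph{solves} a task if it either reaches $T$ or correctly reports that there is no such path. It knows $K$ and $\eps$, but not $l_{opt}$. We do not charge for computation or memory.

We distinguish three tactile sensors. A \emph{bump sensor} reports only whether Bob touches something. A \emph{point sensor} reports one touched point. A \emph{skin} reports all of them.

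An algorithm is \emph{guarded} if each of its moves begins at a position of positive clearance and is interrupted at the first contact. Such an interruption is a \emph{collision}. After a collision Bob reads his sensor and backs up along his path to an earlier position of his choice. Our algorithms are guarded, and collisions are counted only for guarded algorithms. The lower bounds on length also allow Bob to slide along obstacles and sense continuously.

\begin{definition}
Let the cost be either length or number of collisions. A function $g$ of $K,\eps,l$ is a \emph{universal lower bound} if there are constants $c,l_0>0$ with the following property. For $l\geq l_0$, every randomized algorithm for $NAV_n$ with a skin, which reaches $T$ with probability at least $3/4$ on each instance with $l_{opt}\leq l$, has expected cost at least $cg$ on one of these instances.

The optimal cost \emph{has order} $g$ if, in addition, a deterministic algorithm solves both tasks at cost $O(g)$ whenever $l\geq\max(1,l_{opt})$.
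\end{definition}

A lower bound for $NAV_n$ also holds for $SEARCH_n$, where Bob knows less.

\section{Caps and Smoothness}\label{sec:caps}

\subsection{The Modulus of Smoothness}

The function $\rho$ is convex and $1$-Lipschitz, and $\rho(0)=0$. Hence $\eps\leq w\leq1$, and $\rho(t)\leq\eps t/w$ for $t\leq w$. By homogeneity,
\begin{equation}\label{eq:second}
\|q+x\|+\|q-x\|-2\|q\|\leq2\eps|x|/w\qquad\text{if }|x|\leq w\|q\|.
\end{equation}
The next lemma shows that $w$ plays the part of the length $\kappa$ in \cite{BKS}.

\begin{lemma}\label{lem:chord}
Suppose that $|x-y|\leq w/8$ and $\|p-x\|,\|p-y\|\geq1+\eps/2$. Then $\|p-z\|\geq1+\eps/4$ for all $z\in[x,y]$.
\end{lemma}

\begin{proof}
Let $z$ minimize $m=\|p-z\|$ on the segment, so $m\geq7/8$. We may assume that $z$ is not an endpoint. By convexity it then minimizes on the whole line. Apply \eqref{eq:second} at $q=p-z$ with increment $z-x$. This gives $\|p-x\|+m-2m\leq\eps/4$.
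\end{proof}

\subsection{Sectors and Shadows}

For each unit vector $u$, fix $k_u\in K$ with $\ip{k_u}u=h(u)$. Every $x\in\R^n$ can be written uniquely as
\begin{equation}\label{eq:coords}
x=y+tk_u,\qquad y\in u^\perp,
\end{equation}
and then $|t|\leq|x|$ and $|y|\leq2R|x|$. The \emph{shadow} $\SH_u\subset u^\perp$ is the image of $\CAP_u$ under $x\mapsto y$. It is convex, contains $0$, and lies in $2RB$. The \emph{sector} $\SEC_u$ is the convex hull of $\CAP_u\cup\{0\}$.

The sector is the union of the cap and the cone $\Gamma$ from $0$ over the cap's base. The cap contains the cone from $k_u$ over that base, which has volume $\frac{\eps}{1-\eps}\vol\Gamma$. Also $(1-\eps)\SEC_u\subseteq\Gamma$. These two facts give
\begin{equation}\label{eq:sector}
\vol(\SEC_u)\leq\vol(\CAP_u)/\eps\leq n\vol(\SEC_u).
\end{equation}

\begin{lemma}\label{lem:shadows}\
\begin{enumerate}
\item[(a)] Every shadow contains an $(n-1)$-ball of radius $w/3$, and $\sigma=\Omega(w^{n-1})$.
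\item[(b)] Some shadow lies in $R\sqrt{2\eps}\,B$. Hence $w^2\leq18R^2\eps$.
\item[(c)] Some shadow lies, in suitable orthonormal coordinates, in a box $\prod_{i=1}^{n-1}[-b_i,b_i]$ with $\prod_i b_i=O(\sigma)$.
\item[(d)] Some shadow $\SH_u$ lies in a strip $|\ip ey|\leq8R^2w$, where $e\in u^\perp$ is a unit vector.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x\perp u$ and $|x|\leq w/2$. Since $\|k_u-x\|\geq1$, inequality \eqref{eq:second} gives $\|k_u+x\|\leq1+\eps$. So $(k_u+x)/(1+\eps)\in\CAP_u$. These points form a disc perpendicular to $u$, of radius at least $w/3$ and at height at least $3/4$. The sector contains the cone over this disc, and \eqref{eq:sector} applies.

(b) Let $u$ point toward a point of $K$ farthest from $0$. Points of the cap satisfy $|y|^2+(1-\eps)^2|k_u|^2\leq|k_u|^2$. The bound on $w$ follows from (a).

(c) Take $u$ attaining $\sigma$. The length in $t$ of the fiber of $\SEC_u$ over $y\in\SH_u$ is concave in $y$, and equals $1$ at $y=0$. Hence $\vol_{n-1}(\SH_u)\leq n\vol(\SEC_u)\leq n\sigma$. By John's ellipsoid theorem \cite{Sch}, the shadow lies in a rectangular box of comparable volume. That box contains $0$, so it lies in a centered box with twice its side lengths.

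(d) If $w\geq1/(4R)$, any shadow will do. Otherwise $\rho(w)=\eps$, so there are $k\in\partial K$ and $|x|\leq w$ with $\|k+x\|+\|k-x\|=2+2\eps$. The polar body $K^\circ$ lies in $B$, and $\|z\|=\max_{\xi\in K^\circ}\ip\xi z$. Write maximizers for $z=k\pm x$ as $\xi\pm d$. Then
\[
\ip\xi k+\ip dx=1+\eps,
\]
which forces $\xi\neq0$ and $d\neq0$. Put $u=\xi/|\xi|$. For $z\in\CAP_u$,
\[
\ip\xi z\geq(1-\eps)\ip\xi k\geq\ip\xi k-\eps\geq1-|d|w.
\]
Since $\ip{\xi\pm d}z\leq1$, we obtain $|\ip fz|\leq w$, where $f=d/|d|$.

Let $f'$ be the orthogonal projection of $f$ to $u^\perp$. Taking $z=k_u$ gives $|\ip fu|\leq w+R|f'|$. Thus $1\leq w+(R+1)|f'|$, and $|f'|\geq1/(4R)$. For $z=y+tk_u$ in the cap, $|\ip{f'}y|=|\ip f{z-tk_u}|\leq2w$. Take $e=f'/|f'|$.
\end{proof}

\subsection{Spindles}

For $k\in\partial K$ and $\delta>0$, define the \emph{spindle}
\[
Z(k,\delta)=\{z:\|z\|+\|k-z\|\leq1+\delta\}.
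\]
It is convex and contains $[0,k]$. For the ball it is an ellipsoid with foci $0$ and $k$. We will attach disjoint spindles to Bob's collisions, so we need to bound their volume from below. The following lemma is a variant of the comparison between caps and Macbeath regions in \cite{ELR,BL}.

\begin{lemma}\label{lem:spindle}
For each $k\in\partial K$ there is a direction $u$ such that $Z(k,\eps)$ contains a translate of $\frac1{4n+4}\SEC_u$. Consequently $\vol Z(k,\lambda\eps)=\Omega(\lambda^n\sigma)$ for $0<\lambda\leq1$.
\end{lemma}

\begin{proof}
Let $\xi^*$ be the centroid of the convex body $N=\{\xi\in K^\circ:\ip\xi k\geq1-\eps\}$, and put $u=\xi^*/|\xi^*|$. Fix $y\in\CAP_u$. The affine function $\psi(\xi)=1-\ip\xi y$ is nonnegative on $K^\circ$, and $\psi(\xi^*)\leq1-(1-\eps)^2\leq2\eps$. A nonnegative affine function on a convex body in $\R^n$ is at most $n+1$ times its value at the centroid \cite{Sch}. So $\psi\leq m\eps$ on $N$, where $m=2n+2$.

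Take any $\xi\in K^\circ$ and put $t=1-\ip\xi k\geq0$. We claim that $\psi(\xi)\leq m\max(t,\eps)$. If $t\leq\eps$, then $\xi\in N$. If $t>\eps$, choose $\xi_0\in K^\circ$ with $\ip{\xi_0}k=1$. The point $(1-\eps/t)\xi_0+(\eps/t)\xi$ lies in $N$, so $(\eps/t)\psi(\xi)\leq m\eps$. This proves the claim. It follows that
\[
\ip\xi{k+(k-y)/m}=1-t+(\psi(\xi)-t)/m\leq1+\eps.
\]
As $\xi$ was arbitrary, $\|k+(k-y)/m\|\leq1+\eps$. By convexity, also $\|k+(y-k)/m\|\leq1$. Therefore the homothety
\[
y\mapsto\tfrac12\big(k+(y-k)/m\big)
\]
maps $\CAP_u$ into $Z(k,\eps)$. It maps $0$ into $[0,k]$, so it maps the whole sector into $Z(k,\eps)$.

Finally, $\lambda Z(k,\eps)\subseteq Z(k,\lambda\eps)$ by convexity of the gauge. Now use \eqref{eq:sector}.
\end{proof}

\section{Universal Lower Bounds}\label{sec:lower}

Our spaces are modelled on the parallel corridor spaces of \cite{BKS}, which stack floors of tightly packed corridors. We confine Bob between two hyperplanes and divide each floor by fences that only one cap of his body can reach. The corridors can then be as narrow as the shadow of that cap.

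\begin{theorem}\label{thm:lower}
Suppose that a shadow $\SH_u$ lies in $\prod_{i=1}^{n-1}[-b_i,b_i]$, in some orthonormal coordinates on $u^\perp$. Then
\[
\frac{l^n}{b_2\cdots b_{n-1}}\qquad\text{and}\qquad\frac{l^n}{b_1b_2\cdots b_{n-1}}
\]
are universal lower bounds on length and on collisions, respectively.
\end{theorem}

\subsection{Constructing the Space}

We may assume that $b_i\leq2R$. Use the coordinates $(y,t)$ of \eqref{eq:coords}, and call $t$ the height. The heights of points of $K$ fill an interval $[-g,1]$ with $g\leq R$. Put
\[
D=10R^2,\qquad\beta_i=10Rb_i\leq2D.
\]
On $(1+\eps)K$ we have $|y|,|t|<D$. Let $\ell\geq20D$ be a multiple of $\beta_1$.

Divide the region $0\leq y_1\leq\ell$ of $u^\perp$ into \emph{corridors}
\[
[0,\ell]\times\prod_{i=2}^{n-1}[j_i\beta_i,(j_i+1)\beta_i],\qquad j_i\in\Z.
\]
Call a corridor even or odd according to $j_2$. Let $Y$ consist of the side walls of all corridors, the ends $y_1=\ell$ of the even corridors, and the ends $y_1=0$ of the odd corridors. For $j\in\Z$, \emph{floor $j$} is the open slab
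\[
-g-R\eps<t-jD<1+\eps.
\]
The floors are disjoint. The obstacle set $O_0$ is the union of:
\begin{enumerate}
\item the complement of the box $|y_1|,\dots,|y_{n-1}|,|t|<\ell+4D$;
\item the points with $-D\leq y_1\leq\ell+D$ that lie in no floor;
\item the \emph{fences} $Y\times\{jD+1-(R+1)\eps\}$, for $j\in\Z$.
\end{enumerate}
Place $S$ at $y_1=-2D$ and $T$ at $y_1=\ell+2D$, with all other coordinates zero.

Cut each fence along the grid with spacings $\beta_1,\dots,\beta_{n-1}$. A \emph{door} is a relatively open $(n-2)$-dimensional piece that is perpendicular to the $y_2$-axis and lies in the region
\[
\ell/3\leq y_1\leq2\ell/3,\qquad|y_2|,\dots,|y_{n-1}|\leq\ell,
\]
on a floor with $|jD|\leq\ell$. The number of doors is
\[
M=\Omega\big(\ell^n/(b_1\cdots b_{n-1})\big).
\]
For each door $d$, let $O_d$ be the closed set $O_0\setminus d$.

\subsection{Analysis of the Space}

By convexity, a point $(y,t)\in K$ with $t\geq1-\lambda\eps$, where $\lambda\geq1$, has $y\in\lambda\SH_u$. We use this with $\lambda=R+2\leq3R$.

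\begin{lemma}\label{lem:closed}
Among the obstacles $O_0$, Bob cannot reach $T$. Along any path of length at most $b_1$, he touches the closures of $O(1)$ doors.
\end{lemma}

\begin{proof}
Suppose that Bob is at $(y,t)$ with $0\leq y_1\leq\ell$. The interior of his body lies in a single floor $j$, so $-R\eps\leq t-jD\leq\eps$. Relative to Bob, the fence of that floor has height
\[
\tau\in[1-(R+2)\eps,\,1-\eps]\subset[0,1).
\]
The point $\tau k_u$ is interior to $K$, so $y\notin Y$. Thus Bob cannot change floor or corridor while $0\leq y_1\leq\ell$. Every corridor has one end in $Y$, so he cannot pass from $y_1=0$ to $y_1=\ell$.

Any fence point $(y',t')$ that he touches from such a position has $y'-y\in3R\SH_u$, and so $|y_i'-y_i|\leq0.3\beta_i$. On a path of length at most $b_1$, the coordinate $y_1$ varies by at most $0.2\beta_1$. If Bob touches the closure of a door on this path, the whole path lies in $0<y_1<\ell$, and hence in one corridor of one floor. Only $O(1)$ doors are then within reach.
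\end{proof}

\begin{lemma}\label{lem:open}
Among the obstacles $O_d$, we have $l_{opt}=O(\ell)$.
\end{lemma}

\begin{proof}
The door $d$ lies on some floor $j$, between an even and an odd corridor. Move within the hyperplane $y_1=-2D$ to the axis of the even corridor, at height $jD$. Follow this axis to the middle of the door, cross to the axis of the odd corridor, and follow that to $y_1=\ell+2D$. Then move straight to $T$.

Along this path, the interior of the enlarged body $(1+\eps)K$ avoids the obstacles (1) and (2) and the fences of other floors. A point $(y',t')$ of the fence of floor $j$ can lie in the enlarged body only if $y'-y\in4R\SH_u$, because
\[
\frac{1-(R+1)\eps}{1+\eps}\geq1-(R+2)\eps.
\]
That would require $|y_i'-y_i|\leq0.4\beta_i$ for all $i$. But at each point of the path, every fence point outside $d$ has $|y'_i-y_i|\geq0.5\beta_i$ for some $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
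By Lemma \ref{lem:open}, we can choose $\ell=\Omega(l)$ so that every $O_d$ has $l_{opt}\leq l$. Taking $l_0$ large makes $M$ larger than any given constant.

Fix the algorithm's random choices and run it on $O_0$. Its run on $O_d$ is identical until Bob's body first meets the closure of $d$. By Lemma \ref{lem:closed}, this must happen before he reaches $T$. The same lemma shows that, for a small constant $c>0$, at most $M/2$ doors are met during the first $cMb_1$ units of length of the run on $O_0$.

Now choose $d$ uniformly at random. With probability at least $3/4-1/2$, the algorithm reaches $T$ and $d$ is not one of those doors. So the expected length is at least $cMb_1/4$ for some $d$.

A guarded algorithm meets doors in $O_0$ only at collisions, and meets $O(1)$ of them each time. The same argument therefore gives $\Omega(M)$ expected collisions.
\end{proof}

\begin{corollary}\label{cor:lower}
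The function $l^n/\sigma$ is a universal lower bound on collisions, and $l^n\sigma^{-(n-2)/(n-1)}$ is a universal lower bound on length. For $n=3$, the function $l^3/w$ is also a universal lower bound on length.
\end{corollary}

\begin{proof}
For the first two claims use Lemma \ref{lem:shadows}(c), with $b_1$ the largest of the $b_i$. For the last use Lemma \ref{lem:shadows}(d), with $b_1=2R$ and $b_2=8R^2w$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

In this section and the next, Bob has a point sensor. Our algorithm, Stations, is a depth-first search inside a growing virtual boundary, as is Boxes in \cite{BKS}. The virtual boundary comes from \cite{GR}. We use large boxes where there is room, an idea proposed in \cite[Section 10.8]{BKS}. In tight places the boxes may still be much larger than $\eps$, so Bob cannot simply aim for their centers. He aims for any point not ruled out by the obstacles he has felt. This is a local form of planning under the free-space assumption \cite{KTS}.

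Bob keeps the set $P$ of points reported by his sensor, and computes
\[
\cl_P(x)=\min_{p\in P}\|p-x\|-1\ \geq\ \cl(x),
\]
with $\min\emptyset=\infty$. The \emph{surprise} of a collision at $x$ is the value of $\cl_P(x)$ just before the new point is recorded. The algorithm is designed so that its collisions have surprise $\Omega(\eps)$.

\subsection{Testing Clearance}

Fix a set $\mathcal N\subset\partial K$ of $O(1)$ points such that every point of $\partial K$ is within Euclidean distance $1/4$ of $\mathcal N$. The following procedure is run with Bob at $x$, where $\cl(x)>0$ and $0<a\leq1/2$.

\begin{center}
\fbox{\parbox{4.5in}{
\centerline{\underline{\bf Test$(x,a)$}}
\begin{itemize}
\item If $\cl_P(x)<2a$, answer No.
\item For each $k\in\mathcal N$, move straight to $x+\frac32ak$ and back. If there is a collision, return to $x$ and answer No.
\item Answer Yes.
\end{itemize}}}
\end{center}

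\begin{lemma}\label{lem:test}
If Test$(x,a)$ answers Yes, then $\cl(x)\geq a$. If it answers No, then $\cl(x)<2a$. It travels $O(a)$ and has at most one collision, whose surprise is at least $a/2$.
\end{lemma}

\begin{proof}
For $k\in\partial K$ and $0\leq t\leq\frac32a$, we have $\|p-x\|\leq\|p-x-tk\|+\frac32a$. This proves the claims about No and about surprise. The bound on travel is clear.

Suppose that $p-x=(1+d)k_0$, where $p\in O$, $k_0\in\partial K$ and $0<d<a$. Choose $k\in\mathcal N$ within $1/4$ of $k_0$. Then
\[
\|p-x-\tfrac32ak\|\leq1+d-\tfrac32a+\tfrac38a<1,
\]
so the answer cannot be Yes.
\end{proof}

\subsection{The Stations Algorithm}

Put
\[
\theta=\frac1{100R},\qquad a_0=\theta w.
\]
The \emph{scales} are the numbers $2^ia_0\leq1/2$ with $i\geq0$. The largest is the \emph{top} scale. For each scale $a$, fix a tiling of $\R^n$ by closed cubes of diameter $a/100$, called \emph{$a$-boxes}. Each box is White or Yellow. A \emph{station} is a point at which the procedure Visit is called.

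\begin{center}
\fbox{\parbox{4.5in}{
\centerline{\underline{\bf Stations}}
\begin{itemize}
\item If Test$(S,\eps/2)$ answers No, report that there is no $\eps$-path and stop.
\item For $\Lambda=1,2,4,\dots$, perform a \emph{round}:
\begin{itemize}
\item Empty $P$, color all boxes White, and call Visit$(S)$.
\item If no box was skipped, report that there is no $\eps$-path and stop.
\end{itemize}
\end{itemize}}}
\end{center}

\begin{center}
\fbox{\parbox{4.5in}{
\centerline{\underline{\bf Visit$(x)$}}
\begin{itemize}
\item Set $a=a_0$. While $2a\leq1/2$ and Test$(x,2a)$ answers Yes, double $a$.
\item If $|T-x|\leq a/4$, move straight to $T$ and stop the algorithm. If this \emph{final move} is interrupted, report that there is no $\eps$-path.
\item For each $a$-box $Q$ that meets $x+\frac a4B$:
\begin{itemize}
\item If $Q$ misses $S+\Lambda B$, skip it.
\item Otherwise, while $Q$ is White and contains a point $y$ with $\cl_P(y)\geq\eps$, make an \emph{attempt}:
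\begin{itemize}
\item Move straight toward $y$.
\item If there is no collision and Test$(y,\eps/2)$ answers Yes, color $Q$ Yellow and call Visit$(y)$.
\item Retrace the segment to $x$.
\end{itemize}
\end{itemize}
\end{itemize}}}
\end{center}

If $|T-x|\leq a/4$, then $T\in x+K$. So the same instructions serve for $NAV_n$ and $SEARCH_n$.

\section{Analysis of Stations}\label{sec:analysis}

\begin{theorem}\label{thm:upper}
With a point sensor, Stations solves $NAV_n$ and $SEARCH_n$. If $l\geq\max(1,l_{opt})$, it has $O(l^n/\sigma)$ collisions and travels $O(l^nw^{2-n})$.
\end{theorem}

We first consider a single round, leaving out the final move. Write $a(x)$ for the scale chosen at station $x$. By Lemma \ref{lem:test}, every station has $\cl(x)\geq\eps/2$, and
\begin{equation}\label{eq:scale}
\cl(x)\geq a(x)\ \text{ unless }a(x)=a_0,\qquad
\cl(x)<4a(x)\ \text{ unless }a(x)\text{ is top}.
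\end{equation}
An attempt from $x$ has $|y-x|\leq a(x)/2$. Since $\cl$ is $1$-Lipschitz, \eqref{eq:scale} implies that any two stations satisfy
\begin{equation}\label{eq:compare}
|x'-x|\leq a(x)/2\quad\Longrightarrow\quad a(x)/8\leq a(x')\leq8a(x).
\end{equation}

\subsection{Counting Collisions}

\begin{lemma}\label{lem:count}
While $P$ is retained, at most $O(\Lambda^n/\sigma)$ collisions of surprise at least $\theta\eps$ can occur in a ball of radius $\Lambda\geq1$.
\end{lemma}

\begin{proof}
Let the $i$th such collision occur at $x_i$, with reported point $p_i$. For $j<i$, the surprise gives $\|p_j-x_i\|\geq1+\theta\eps$. Bob has been at $x_j$, so also $\|p_i-x_j\|\geq1$, even though he did not then know about $p_i$.

It follows that the spindles $x_i+Z(p_i-x_i,\theta\eps/3)$ are pairwise disjoint. Indeed, a point $z$ common to two of them would give
\begin{align*}
2+\theta\eps&\leq\|p_j-x_i\|+\|p_i-x_j\|\\
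&\leq\|p_j-z\|+\|z-x_i\|+\|p_i-z\|+\|z-x_j\|\leq2+\tfrac23\theta\eps.
\end{align*}
The spindles lie in a ball of radius $\Lambda+2R$, and each has volume $\Omega(\sigma)$ by Lemma \ref{lem:spindle}.
\end{proof}

The exchange of endpoints in this proof is the one that keeps optimal transport rays from crossing; see \cite{CFM}.

\begin{lemma}\label{lem:collisions}
A round has $O(\Lambda^n/\sigma)$ collisions.
\end{lemma}

\begin{proof}
Every call of Test has parameter at least $\min(\eps/2,2a_0)\geq2\theta\eps$, so its collision has surprise at least $\theta\eps$. Consider the segment $[x,y]$ of an attempt. If $a(x)>a_0$, then $\cl\geq a(x)/2$ on it, and there is no collision. If $a(x)=a_0$, then $|x-y|\leq w/8$ and $\cl_P\geq\eps/2$ at both ends. By Lemma \ref{lem:chord}, a collision has surprise at least $\eps/4$. Bob stays within $\Lambda+2R$ of $S$, so Lemma \ref{lem:count} applies.
\end{proof}

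\subsection{Bounding the Length}

Small boxes are used only near obstacles. The next lemma bounds the size of that region. It is a covering analogue of the area estimates for level sets of distance functions in \cite{Car}.

\begin{lemma}\label{lem:layer}
Let $0<a\leq1\leq\Lambda$. The points with $0\leq\cl\leq5a$ in a ball of radius $\Lambda$ can be covered by $O(\Lambda^na^{1-n})$ sets of diameter $O(a)$.
\end{lemma}

\begin{proof}
For each such point $x$, choose $p\in O$ attaining $\cl(x)$. Label $x$ by some $k\in\mathcal N$ within $1/4$ of $(p-x)/\|p-x\|$. Suppose that $x'=x+tk+e$ has nonnegative clearance, where $0\leq t\leq1$ and $|e|\leq a$. Then
\[
1\leq\|p-x'\|\leq1+5a-t+t/4+a,
\]
so $t\leq8a$.

For each $k\in\mathcal N$, tile $\R^n$ by the prisms $F+[j,j+1]k$, where $j\in\Z$ and $F$ runs over a tiling of $k^\perp$ by cubes of diameter $a$. The ball meets $O(\Lambda^na^{1-n})$ prisms. In each of them, the points labelled $k$ form a set of diameter at most $(8R+1)a$.
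\end{proof}

\begin{lemma}\label{lem:length}
A round is finite and has length $O(\Lambda^nw^{2-n})$.
\end{lemma}

\begin{proof}
If $a$ is not the top scale, then by \eqref{eq:scale} each Yellow $a$-box contains a station with $0\leq\cl\leq5a$. By Lemma \ref{lem:layer}, there are $O(\Lambda^na^{1-n})$ such boxes. At the top scale this bound is trivial.

Charge to each Yellow $a$-box the attempt that colored it and the choice of scale at its station. By Lemma \ref{lem:test} and \eqref{eq:compare}, the charge is $O(a+\eps)=O(a)$. The choice of scale at $S$ costs $O(1)$. Since $n\geq3$, the total is
\[
\sum_aO(\Lambda^na^{2-n})=O(\Lambda^nw^{2-n}).
\]

It remains to pay for the attempts that fail to color their box. Each of them contains a collision, because $\cl_P(y)\geq\eps$ when it begins. An attempt at a scale $a>\max(a_0,2\eps)$ cannot fail, since $\cl\geq a/2>\eps$ along its segment. So each failed attempt has length $O(w)$. By Lemmas \ref{lem:collisions} and \ref{lem:shadows}(a), there are $O(\Lambda^nw^{1-n})$ of them.

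These counts hold at every stage of the round, so the round is finite.
\end{proof}

\subsection{Correctness}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\alpha$ be an $\eps$-path from $S$ to $T$. The initial test answers Yes. Consider a round in which either $\alpha\subseteq S+\Lambda B$ or no box is skipped. We claim that the final move is made in this round.

Suppose not, and let $W$ be the union of the finitely many open balls $\{z:|z-x|<a(x)/4\}$ about the stations. Take a point $z\in\alpha$ in the closure of $W$, so that $|z-x|\leq a(x)/4$ for some station $x$. Visit$(x)$ processed an $a(x)$-box $Q$ containing $z$. Since $\cl_P(z)\geq\eps$ at all times, it left $Q$ Yellow. Let $x'$ be the station of $Q$. By \eqref{eq:compare},
\[
|z-x'|\leq a(x)/100<a(x')/4,
\]
so $z\in W$. Thus $\alpha\cap W$ is open and closed in $\alpha$, and it contains $S$. Hence $T\in W$, which would have triggered the final move. This proves the claim.

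The final move is not interrupted. At scale $a_0$ this follows from Lemma \ref{lem:chord}, applied to every $p\in O$. At larger scales it follows from \eqref{eq:scale}.

So Bob reaches $T$ no later than the first round with $\Lambda\geq l$. Summing Lemmas \ref{lem:collisions} and \ref{lem:length} over the rounds gives the bounds. If there is no $\eps$-path, the algorithm still stops: the space is bounded, so no box is skipped once $\Lambda$ is large.
\end{proof}

Together with Corollary \ref{cor:lower}, this proves Theorem \ref{thm:B}.

\section{Navigating with a Bump Sensor}\label{sec:bump}

\begin{theorem}\label{thm:bump}
With only a bump sensor, a deterministic guarded algorithm solves $NAV_n$ and $SEARCH_n$ with length $O(l^nw^{2-n})$ whenever $l\geq\max(1,l_{opt})$.
\end{theorem}

If $K$ has a flat face, small motions need not reveal which point of the face is touched. They do reveal a supporting hyperplane, and this is enough. We make no claim about the number of collisions in this section.

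\begin{lemma}\label{lem:normal}
After a collision at $x$ during a straight move, Bob can use finitely many moves, of total length at most $\eps$, to find a unit vector $e$ such that
\begin{equation}\label{eq:normal}
\cl(z)\leq\frac{\ip e{x-z}}{h(e)}+2\rho(|z-x|)+\theta\eps\qquad\text{whenever }|z-x|\leq1.
\end{equation}
\end{lemma}

\begin{proof}
Fix a finite $\zeta$-net of the unit sphere, with $\zeta<1/(2R)$. Bob backs up to a point $y$ with $0<|y-x|\leq\eta$. From $y$ he probes each direction of the net to distance $2\eta$, returning each time. Let $e$ be a direction in which he collides at the least distance $\lambda$.

Let $d\in(0,\eta]$ be the Euclidean distance from $y$ to $O-K$, attained at $z_0\in p'-K$ with $p'\in O$. The convex set $p'-K$ contains $p'+B$. So it contains the ball of radius $\tau=2\zeta d$ about $z_0+\tau(p'-z_0)$. The center of this ball is within $(1+2R\zeta)d<2d$ of $y$. Some probe therefore collides, and $\lambda\leq(1+2R\zeta)d$.

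Choose $p\in O$ with $y+\lambda e\in p-K$. Let $x^*=y+\lambda^*e^*$, with $|e^*|=1$ and $\lambda^*\geq d$, be the point of $p-K$ nearest to $y$. Then $\ip{z-y}{e^*}\geq\lambda^*$ on $p-K$. This has two consequences. First, $\ip e{e^*}\geq1/(1+2R\zeta)$. Second, $e^*$ is an outer normal of $K$ at $k=p-x^*$, so that $\|k-q\|\geq1-\ip{e^*}q/h(e^*)$ for all $q$. Taking $q=x^*-z$ and using the definition of $\rho$, we get
\[
\cl(z)\leq\|k+q\|-1\leq\frac{\ip{e^*}{x^*-z}}{h(e^*)}+2\rho(|z-x^*|).
\]
For $|z-x|\leq1$, replacing $e^*,x^*$ by $e,x$ changes the right side by $O(\sqrt\zeta+\eta)$. Choose first $\zeta$ and then $\eta$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bump}]
Run Stations with the following change. After a collision at $x_j$, find $e_j$ by Lemma \ref{lem:normal}, and record the function
\[
g_j(z)=\min_{|z'-x_j|\leq2\theta w}\Big(\frac{\ip{e_j}{x_j-z'}}{h(e_j)}+\frac\eps{16}+\|z'-z\|\Big).
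\]
Use $\min_jg_j$ in place of $\cl_P$. Collisions inside the procedure of Lemma \ref{lem:normal} are not recorded.

We have $2\rho(2\theta w)+\theta\eps\leq\eps/16$ and $\cl(z)\leq\cl(z')+\|z'-z\|$, so $g_j\geq\cl$. Also $g_j(z)\leq g_j(z+tk)+t$ for $k\in\partial K$ and $t\geq0$. Hence Lemma \ref{lem:test} still holds. Each station has at most one collision while choosing its scale, so the extra probing adds at most $\eps$ for each station and each failed attempt. The proofs of Lemma \ref{lem:length} and of correctness therefore apply, once we show that a round has $O(\Lambda^nw^{1-n})$ failed attempts.

Let $x_j$ and $x_i$, with $j<i$, be the collision positions of two failed attempts. Put $d=|x_i-x_j|$. Call the pair \emph{near} if $d\leq\theta w$, and \emph{far} otherwise.

\emph{Near pairs.} We claim that
\begin{equation}\label{eq:near}
\ip{e_j}{x_j-x_i}\geq3\eps/16,\qquad\ip{e_i}{x_i-x_j}\geq-3\eps/100.
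\end{equation}
The second inequality follows from \eqref{eq:normal}, because $\cl(x_j)=0$ and $h\leq R$. For the first, note that on the ball $x_j+2\theta wB$ the function $g_j$ is at most the affine function
\[
A(z)=\ip{e_j}{x_j-z}/h(e_j)+\eps/16.
\]
If $x_i$ occurred in Test$(y,\eps/2)$, then $A(x_i)\geq g_j(x_i)\geq\eps/4$. Otherwise it occurred on a segment of length at most $\theta w/2$, with $g_j\geq\eps/2$ at both ends. That segment lies in the ball, so $A(x_i)\geq\eps/2$. Since $h\geq1$, the claim follows.

Put $s=\theta^2w^2/(44R\eps)$. Lemma \ref{lem:shadows}(b) gives $s\leq1/8$. If $s<\eps$, then $w=O(\eps)$, and \eqref{eq:near} shows that all the $x_i$ are $\Omega(w)$ apart. Lemma \ref{lem:layer} with $a=w$ then gives the required count. So assume that $s\geq\eps$.

\emph{Far pairs.} We need the standard estimate (compare \cite{Fig})
\begin{equation}\label{eq:figiel}
\rho(d)\leq5\eps\max(1,d^2/w^2)\qquad(d\leq1/2).
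\end{equation}
To check it for $d>w$, let $m=\lceil2d/w\rceil\leq3d/w$. A second difference of the gauge at $k\in\partial K$ with increment $q$, $|q|\leq d$, is a sum of $m^2$ second differences with increment $q/m$. These are taken at points of gauge at least $1/2$, so each is at most $\eps$ by \eqref{eq:second}.

For a far pair with $d\leq1/2$, inequalities \eqref{eq:normal} and \eqref{eq:figiel} give
\begin{equation}\label{eq:far}
\ip{e_i}{x_i-x_j}\geq-\frac{11R\eps\,d^2}{\theta^2w^2}=-\frac{d^2}{4s}.
\end{equation}
For $d>1/2$ this holds because $s\leq1/8$. It also holds with $i$ and $j$ exchanged.

\emph{Packing.} Put $q_i=x_i+se_i$, so that
\[
|q_i-x_j|^2=s^2+2s\ip{e_i}{x_i-x_j}+d^2.
\]
For a near pair, \eqref{eq:near} and $s\geq\eps$ give $|q_j-x_i|\geq s+\eps/8$ and $|q_i-x_j|\geq s-3\eps/50$. For a far pair, \eqref{eq:far} shows that both squared distances are at least $s^2+d^2/2\geq s^2+s\eps$. In either case,
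\[
|q_j-x_i|+|q_i-x_j|\geq2s+\eps/20.
\]
As in Lemma \ref{lem:count}, the ellipsoids $\{z:|z-x_i|+|z-q_i|<s+\eps/40\}$ are therefore disjoint. Each has volume $\Omega(s(s\eps)^{(n-1)/2})=\Omega(sw^{n-1})$. Each lies within $2s$ of a point of clearance zero, so Lemma \ref{lem:layer} with $a=s$ bounds their total volume by $O(\Lambda^ns)$. There are thus $O(\Lambda^nw^{1-n})$ of them.
\end{proof}

Together with Corollary \ref{cor:lower}, this proves Theorem \ref{thm:A}.

\section{Particular Shapes}\label{sec:examples}

\begin{proof}[Proof of Theorem \ref{thm:C}]
Suppose that $w=\Omega(b)$ and that some cap has diameter $O(b)$. Its shadow also has diameter $O(b)$. Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:bump}, with Lemma \ref{lem:shadows}(a), then show that the optimal length has order $l^nb^{2-n}$ and the optimal number of collisions has order $l^nb^{1-n}$. We find $b$ for the first four rows.

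If $\partial K$ is $C^{1,1}$, then so is the gauge away from $0$, and $\rho(t)=O(t^2)$. The cap at a farthest point from $0$ has diameter $O(\sqrt\eps)$. So $b=\sqrt\eps$.

For the $\ell_p$ ball, scaled to contain $B$, we have the classical inequality
\[
\|k+x\|^p+\|k-x\|^p\leq2(\|k\|^p+\|x\|^p)\qquad(1\leq p\leq2)
\]
of Clarkson \cite{Cla}. It gives $\rho(t)\leq t^p$. The cap in a coordinate direction has diameter $O(\eps^{1/p})$. So $b=\eps^{1/p}$.

For a polytope, a cap in a direction exposing a vertex has diameter $O(\eps)$. Since always $w\geq\eps$, we have $b=\eps$.

For the sum of a polytope and $sB$, the cap in that same direction has diameter $O(\eps+\sqrt{s\eps})=O(\sqrt{s\eps})$. Each point $k_u$ lies on a ball of radius $s$ inside $K$, so every shadow contains a disc of radius $\sqrt{s\eps}$. Lemma \ref{lem:shadows}(d) then gives $w=\Omega(\sqrt{s\eps})$. So $b=\sqrt{s\eps}$.

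The cylinder is the product of the unit disc and $[-1,1]$. Each of its caps contains the product of caps of depth $\eps$ in the two factors. The cap in direction $(1,0,1)/\sqrt2$ lies in the product of caps of depth $2\eps$. So the smallest cap has volume of order $\eps^{5/2}$, and $\sigma$ has order $\eps^{3/2}$. Its length is given by Corollary \ref{cor:3d}(b) below.

Finally, for every body, Lemma \ref{lem:shadows}(b) and Theorem \ref{thm:lower} give lower bounds equal to the rates of the ball. The inequalities $w\geq\eps$ and $\sigma=\Omega(w^{n-1})$ give upper bounds equal to the rates of a polytope.
\end{proof}

In three dimensions we can identify all the extremal shapes for length.

\begin{corollary}\label{cor:3d}
Fix a convex body $K\subset\R^3$, allow constants to depend on $K$, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] The optimal length has order $l^3/\sqrt\eps$ if and only if $\partial K$ is $C^{1,1}$.
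\item[(b)] It has order $l^3/\eps$ if and only if some point of $\partial K$ has more than one supporting plane.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:A} and the bounds $\eps\leq w=O(\sqrt\eps)$, the first rate is equivalent to $\rho(t)=O(t^2)$, and the second to $\lim_{t\to0}\rho(t)/t>0$. A convex function is locally $C^{1,1}$ exactly when its second differences are locally uniformly $O(t^2)$. It is differentiable on an open set exactly when they are locally uniformly $o(t)$ there. Apply these facts to the gauge on $\R^3\setminus\{0\}$.
\end{proof}

\section{Observations and Open Problems}\label{sec:obs}

\subsection{Restarting from $S$}
For $NAV_n$ with a point sensor, a much simpler algorithm has the optimal order of collisions. Bob follows a shortest path from $S$ to $T$ in $\{\cl_P\geq\eps\}$. After each collision he returns to $S$ and plans again. If $l\geq\max(1,l_{opt})$, each planned path has length at most $l$, and each collision has surprise at least $\eps$. Lemma \ref{lem:count} gives $O(l^n/\sigma)$ collisions, and hence length $O(l^{n+1}/\sigma)$.

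\subsection{Some Nonconvex Robots}
The upper bounds for $NAV_n$ also hold for a robot $M+K$, where $M$ is any nonempty compact set and clearance means that $M+(1+\eps)K$ fits. Up to the first contact of each move, this robot behaves like $K$ among the obstacles $O-M$. If it touches $p$ while at $x$, it computes some $m\in M$ with $p-m\in x+K$ and records $p-m$. In particular, a translating robot that is a union of unit balls navigates at no greater order of cost than a single ball.

\subsection{What Remains}
For $n\geq4$, the two length bounds in Theorem \ref{thm:A} need not agree, and we do not know the optimal length for a general convex body. Our spaces place fences against only one cap, and fences against several caps at once may force longer paths. We have also not treated robots that rotate, or the dependence on shape of the coverage task of \cite{BKS}.

\end{document}
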